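# A Short Proof of the GO-UCB Regret Bound for Finite Parameter Classes, with a Corrected Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Liu and Wang (2022) for GO-UCB. The setting is theirs: Gaussian noise, a finite realizable parameter class, a bounded model that is smooth in the parameter, and a growth condition on the expected loss at every round given the past. One supermartingale bounds the last round at which a wrong parameter can maximize the likelihood, and the regret bound follows without Hessians, self-concordance or optimism. The original theorem needs one correction: we show by counterexample that its stated burn-in is too short. We recover its inequality, with the same constants and confidence level, once the burn-in reaches an explicit threshold independent of the horizon $T$. Any shorter burn-in costs only an additive term independent of $T$. The claimed rate therefore holds under the original hypotheses, and improves from $\sqrt{T\log T}$ to $\sqrt T$.

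## 1. Introduction

A learner wants to maximize an unknown, possibly non-convex function $f:\mathcal X\to[0,F]$, with optimal value

$$f^*=\max_{x\in\mathcal X}f(x).\tag{1}$$

In round $t$ it queries a point $x_t$ and observes

$$y_t=f(x_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2),\tag{2}$$

where $\sigma>0$ and $\epsilon_t$ is independent of $x_t$ and the past. Its cumulative regret is $R_T=\sum_{t=1}^T(f^*-f(x_t))$.

Liu and Wang (2022), abbreviated LW, assume that $f$ belongs to a family indexed by a finite set $\mathcal W$. Their algorithm GO-UCB starts with a burn-in of $n$ uniform queries (Phase I). It then maximizes the model fitted by maximum likelihood estimation (MLE) plus a gradient bonus (Phase II). Let $G,C$ be the smoothness constants and $\mu,\alpha,\gamma$ the growth constants of Section 2.2. For $\delta\in(0,1)$, put

$$\iota=\log(|\mathcal W|/\delta),\qquad B=512\sigma^2\iota/\mu .$$

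The main theorem of LW (their Theorem 12) asserts that, with probability greater than $1-\delta$,

$$R_T\le nF+2G\sqrt{B(T-n)\log(T/n)}+CB\log(T/n),\tag{3}$$

provided that

$$n\ge\max\left\{\frac{2^{3+\gamma}\sigma^2\iota}{\alpha\mu^{\gamma/2}},\ \frac{16\sigma^2\iota}{\mu^2}\right\}.\tag{4}$$

It concludes that $n=\Theta(\sqrt T)$ gives $R_T=\tilde O(\sqrt{T\log T})$.

Their proof passes through twelve intermediate statements, two of them imported. It bounds the risk of the random estimate by decoupling, and then uses self-concordance to compare the Hessians of the loss at three points. We instead fix one wrong parameter and ask how long it can remain the estimate. After the burn-in, a parameter at distance $r$ from the truth can do so only until round $O(\sigma^2\iota/(\mu r^2))$. Solving for $r$ gives the estimation error, and summing over rounds gives the regret.

Under the assumptions of LW, our contributions are as follows. (1) We prove a regret bound for every $n\ge1$, using no probabilistic tool beyond optional stopping and a union bound. It implies (3) for $n\ge n_0$, where $n_0$ does not depend on $T$, and it gives $R_T=O(\sqrt T)$ for every $n=O(\sqrt T)$. (2) We remove the self-concordance assumption. (3) We show that condition (4) does not imply inequality (3). That implication is the only part of the original theorem that we do not prove.

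## 2. Preliminaries

### 2.1 Notations

We write $[T]=\{1,\dots,T\}$ and take $1\le n\le T$. The model's value at point $x$ and parameter $w$ is $f_x(w)\in[0,F]$. Gradients are taken in $w$, and $\|\cdot\|$ is the Euclidean norm. We set $\beta_t=\sqrt{B/t}$. Maxima are taken to be attained, as in LW, and ties may be broken by any measurable rule.

Let $\mathcal F_t$ be the history through round $t$. The expected loss in round $t$ is $\ell_t(w)=\mathbb E[(f_{x_t}(w)-y_t)^2\mid\mathcal F_{t-1}]$. When we state a rate in $T$, the problem constants and $\delta$ are fixed.

### 2.2 Assumptions

**Assumption 1 (MLE oracle)** *In round $t$ the oracle returns $\hat w_t\in\operatorname{argmax}_{w\in\mathcal W}\prod_{i<t}p_w(y_i|x_i)$, where $p_w(\cdot|x)$ is the density of $\mathcal N(f_x(w),\sigma^2)$.*

**Assumption 2 (Parameter class)** *The set $\mathcal W\subset\mathbb R^{d_w}$ is finite, and some $w^*\in\mathcal W$ satisfies $f(x)=f_x(w^*)$ for all $x$.*

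**Assumption 3 (Loss function)** *There are $\mu,\alpha,\gamma>0$ such that, almost surely, for all $t\in[T]$ and $w\in\mathcal W$,*

$$\ell_t(w)-\ell_t(w^*)\ge\min\left\{\frac\mu2\|w-w^*\|^2,\ \frac\alpha2\|w-w^*\|^\gamma\right\}.\tag{5}$$

**Remark 4** *This is the growth inequality in Assumption 4 of LW, who also require local strong convexity and local self-concordance. As in their Lemma 16, the data distribution of a round is its conditional distribution given the past. The assumption is strong, because it also applies to the queries of Phase II.*

**Assumption 5 (Objective function)** *There are $G,C\ge0$ such that, for all $x\in\mathcal X$ and $v,w\in\mathcal W$,*

$$\|\nabla f_x(w)\|\le G,\qquad f_x(v)\le f_x(w)+(v-w)^\top\nabla f_x(w)+\frac C2\|v-w\|^2.\tag{6}$$

Fix a radius $\rho>0$ such that, in every round, $\ell_t(w)-\ell_t(w^*)\ge\frac\mu2\|w-w^*\|^2$ for all $w\in\mathcal W$ with $\|w-w^*\|<\rho$. Put $\kappa=\alpha\rho^\gamma/2$.

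Such a radius always exists. For $\gamma<2$, (5) allows $\rho=(\alpha/\mu)^{1/(2-\gamma)}$. For any $\gamma$, one may take the radius of a ball around $w^*$ on which the losses are $\mu$-strongly convex, or simply the distance from $w^*$ to the nearest other parameter.

## 3. Main Results

We first bound the estimation error, then recall the algorithm and bound its regret. The complete proofs are in Appendix C.

### 3.1 MLE Oracle and Guarantees

For a parameter $w\in\mathcal W$, define three deterministic numbers:

$$r_w=\|w-w^*\|,\qquad d_w=\sup_{x\in\mathcal X}|f_x(w)-f(x)|,\qquad g_w=\min\{\mu r_w^2/2,\ \kappa\}.$$

The assumptions enter through two facts. First, the noise is centered, so (5) and the choice of $\rho$ give

$$\mathbb E\big[(f_{x_t}(w)-f(x_t))^2\mid\mathcal F_{t-1}\big]=\ell_t(w)-\ell_t(w^*)\ge g_w.\tag{7}$$

Second, applying (6) to $w$ and $w^*$ in both orders, and using the range $[0,F]$, gives

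$$d_w\le\min\{Gr_w+Cr_w^2/2,\ F\}.\tag{8}$$

**Lemma 6 (Elimination time)** *Under Assumptions 1–3, fix $w\ne w^*$ and let $h_w=g_w/(8\sigma^2+d_w^2)$. Then*

$$\mathbb P\big(\hat w_t=w\text{ for some }t\in[T]\text{ with }t-1\ge\iota/h_w\big)\le\delta/|\mathcal W|.$$

The corrected burn-in is

$$n_0=\lceil 2K\iota\rceil,\qquad K=\max\left\{\frac{2(G^2+CF)}{\mu},\ \frac{8\sigma^2+F^2}{\kappa}\right\}.\tag{9}$$

**Theorem 7 (MLE guarantee)** *Under Assumptions 1–3 and 5, with probability greater than $1-\delta$,*

$$\|\hat w_t-w^*\|^2\le\frac{64\sigma^2\iota}{\mu t}=\frac{\beta_t^2}{8}\qquad\text{for all }n_0<t\le T.\tag{10}$$

**Remark 8** *A single event covers all rounds, so there is no union bound over $t$. The query rule matters only through Assumption 3.*

### 3.2 The Algorithm

Algorithm 1 makes the same queries as that of LW, with the burn-in $n$ left as an input.

> **Algorithm 1** GO-UCB (Liu and Wang, 2022)
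>
> **Phase I.** For $t=1,\dots,n$, draw $x_t$ uniformly from $\mathcal X$ and observe $y_t$.
>
> **Phase II.** For $t=n+1,\dots,T$, obtain $\hat w_t$ from the oracle, choose
> $$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \Big\{f_x(\hat w_t)+\beta_t\|\nabla f_x(\hat w_t)\|+\tfrac C2\beta_t^2\Big\},$$
> and observe $y_t$.

### 3.3 Regret Analysis

**Theorem 9 (Cumulative regret of GO-UCB)** *Under Assumptions 1–3 and 5, for any $1\le n\le T$, with probability greater than $1-\delta$,*

$$R_T\le\max\{n,n_0\}F+4G\sqrt B\,\big(\sqrt T-\sqrt n\big)+CB\log(T/n).\tag{11}$$

*On this event, (3) holds if $n\ge n_0$, and it holds with the extra term $(n_0-n)F$ otherwise. In particular, any choice $n=O(\sqrt T)$ gives $R_T=O(\sqrt T)$.*

**Remark 10 (Choice of $n$)** *With LW's choice $n=\Theta(\sqrt T)$, the condition $n\ge n_0$ holds for all large $T$. Inequality (3) then holds exactly as they state it.*

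**Remark 11 (Bonus term)** *The proof uses only that the bonus varies by at most $G\beta_t$ over $\mathcal X$. Hence (11) also holds for the greedy rule with no bonus, provided its queries satisfy Assumption 3.*

## 4. Counterexamples

Two examples explain the change from (4) to (9). They are proved in Appendix D and play no part in the proof of Theorem 9. Both satisfy all the assumptions of LW, including twice differentiability, local strong convexity and local self-concordance.

The first shows that, under (4), inequality (3) can fail by an arbitrarily large factor.

**Proposition 12 (Condition (4) is insufficient)** *Let $T\ge4$ and $\delta=4^{-T}$. There is an instance in which $n=1$ satisfies (4) and the right side of (3) is less than $4$, yet $R_T=T$ with probability greater than $\delta$.*

In this instance the loss assumptions hold at every individual point $x$. The failure therefore does not depend on how the data distribution of a round is interpreted.

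The second shows that a valid burn-in cannot vanish with the noise, as (4) does.

**Proposition 13 (A noise-independent term is necessary)** *Let $0<\mu\le1$, $0<\delta\le1/4$ and $1\le n\le\mu^{-1}\log(1/(2\delta))$. For all sufficiently small $\sigma$ and any tie-breaking rule, there is an instance, affine in $w$, with $|\mathcal W|=2$, $F=G=\gamma=1$, $C=0$ and $\alpha=\mu$, in which (3) fails at $T=n+1$ with probability at least $\delta$.*

For these instances $\rho=1$ gives $n_0=\lceil4(1+8\sigma^2)\mu^{-1}\log(2/\delta)\rceil$. So (9) is optimal on this family up to an absolute constant factor.

## 5. Discussion

Threshold (4) comes from two steps in LW. Their equation (57) exchanges a logarithm with an expectation, where Jensen's inequality points the wrong way. Their equation (37) bounds a quadratic form by the reciprocal of the smallest eigenvalue, where the largest eigenvalue is needed. Our argument uses neither step.

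Our proof relies on a finite class and on growth in every round. It does not cover the later theorem of Liu and Wang (2023), which concerns a different Phase II and assumes growth only under uniform sampling. Appendix A discusses this and other earlier work.

## Appendix A. Related Work

The algorithm, the setting and inequality (3) are due to LW, and theirs is the only earlier argument for (3) that we know. The closest later work is Liu and Wang (2023). It handles compact parameter classes by adapting linear bandit techniques, and it retains local self-concordance. The radius $(\alpha/\mu)^{1/(2-\gamma)}$ already appears there, as does a burn-in term proportional to our $F^2/\kappa$.

Our probabilistic ingredients are classical. Bounding an error probability by a fractional moment of the likelihood ratio goes back to Chernoff (1952). The square root is the standard choice for likelihood-based estimators (Barron and Cover, 1991; Zhang, 2006). Agarwal et al. (2020) use it for adaptively collected data, and LW follow them. Uniformity in time comes from the inequality of Ville (1939); see Foster et al. (2021) and Kirschner et al. (2025) for related uses in sequential estimation. Our simplification is to apply the growth condition inside the supermartingale, while the parameter is still fixed. No risk bound for the random estimate is then needed.

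It is also known that informative actions make deliberate exploration unnecessary. Mersereau et al. (2009) show this for rewards linear in a scalar parameter, and Broder and Rusmevichientong (2012) for maximum-likelihood pricing with well-separated demand curves. Atan et al. (2015) treat finitely many arms with invertible reward maps. They bound the regret of a round by twice the prediction error, as we do. Slivkins et al. (2025) characterize when the greedy rule succeeds for finite reward structures, with bounds that depend on the number of arms and a minimum gap. These results do not give (3), which allows an infinite domain.

## Appendix B. Auxiliary Lemma

**Lemma 14 (Ville, 1939)** *If $(M_s)_{s=0}^T$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\max_sM_s\ge a)\le1/a$ for every $a>0$.*

**Proof** Let $\tau$ be the first $s$ with $M_s\ge a$, or $T$ if there is none. Optional stopping gives $a\,\mathbb P(\max_sM_s\ge a)\le\mathbb E M_\tau\le1$. ■

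## Appendix C. Proofs of the Main Results

**Proof of Lemma 6** Drop the subscript $w$ from $d_w,g_w,h_w$. Put $\Delta_i=f_{x_i}(w)-f(x_i)$ and

$$Z_i=\sqrt{\frac{p_w(y_i|x_i)}{p_{w^*}(y_i|x_i)}}=\exp\left(\frac{2\epsilon_i\Delta_i-\Delta_i^2}{4\sigma^2}\right).$$

The Gaussian moment generating function, the inequality $e^{-u}\le1/(1+u)$ for $u\ge0$, and $|\Delta_i|\le d$ give

$$\mathbb E[Z_i\mid\mathcal F_{i-1},x_i]=e^{-\Delta_i^2/(8\sigma^2)}\le1-\frac{\Delta_i^2}{8\sigma^2+\Delta_i^2}\le1-\frac{\Delta_i^2}{8\sigma^2+d^2}.$$

By (7), $\mathbb E[Z_i\mid\mathcal F_{i-1}]\le1-h\le e^{-h}$. Hence $M_s=e^{sh}Z_1\cdots Z_s$ is a nonnegative supermartingale with $M_0=1$.

If $\hat w_t=w$, the likelihood of $w$ is at least that of $w^*$, so $Z_1\cdots Z_{t-1}\ge1$. If also $t-1\ge\iota/h$, then $M_{t-1}\ge e^\iota$. By Lemma 14, the probability that this happens for some $t$ is at most $e^{-\iota}=\delta/|\mathcal W|$. ■

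**Proof of Theorem 7** Apply Lemma 6 to the $|\mathcal W|-1$ wrong parameters. With probability greater than $1-\delta$, every round $t$ with $\hat w_t=w\ne w^*$ satisfies $t-1<\iota/h_w$. Take such a round with $t>n_0$, and again drop the subscript $w$. By (8),

$$d^2\le d\,Gr+\frac{CFr^2}{2}\le\frac{d^2}{2}+\frac{(G^2+CF)r^2}{2},$$

so $d^2\le(G^2+CF)r^2$. Together with $d\le F$, this gives

$$\frac1h=\max\left\{\frac{8\sigma^2+d^2}{\mu r^2/2},\ \frac{8\sigma^2+d^2}{\kappa}\right\}\le K+\frac{16\sigma^2}{\mu r^2}.$$

Since $K\iota\le n_0/2\le(t-1)/2$, we obtain

$$t-1<\frac\iota h\le\frac{t-1}{2}+\frac{16\sigma^2\iota}{\mu r^2}.$$

Thus $r^2<32\sigma^2\iota/(\mu(t-1))\le64\sigma^2\iota/(\mu t)$, because $t\ge2$. Rounds with $\hat w_t=w^*$ satisfy (10) trivially. ■

**Proof of Theorem 9** Work on the event (10). Each round $t\le\max\{n,n_0\}$ costs at most $F$.

In any later round, write $w=\hat w_t$, so that $r_w\le\beta_t/2$. Let $x^*$ maximize $f$. The selection rule gives $f_{x^*}(w)-f_{x_t}(w)\le G\beta_t$. Therefore, by (8),

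$$f^*-f(x_t)\le2d_w+G\beta_t\le2Gr_w+Cr_w^2+G\beta_t\le2G\beta_t+C\beta_t^2 .$$

Summing and comparing with an integral,

$$R_T\le\max\{n,n_0\}F+\int_n^T\left(2G\sqrt{\frac Bs}+\frac{CB}{s}\right)\mathrm ds,$$

which is (11). The claims about (3) follow from the Cauchy–Schwarz inequality:

$$2(\sqrt T-\sqrt n)=\int_n^Ts^{-1/2}\,\mathrm ds\le\sqrt{(T-n)\log(T/n)}.$$

The rate follows because $n_0$ and $B$ do not depend on $T$. ■

## Appendix D. Proofs for the Counterexamples

**Proof of Proposition 12** Let $0<\sigma\le1$, $\mathcal X=\{1,2\}$, $\mathcal W=\{0,\sigma\}$ and $w^*=0$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3/4,3/4]$ and vanishes outside $(-1,1)$. With $c_1=1+\sigma$ and $c_2=0$, define

$$f_x(w)=\chi(w/\sigma)\,(x+w/\sigma)+\big(1-\chi(w/\sigma)\big)c_x .$$

Then $f(x)=x$, $f_x(\sigma)=c_x$ and $\nabla f_x(\sigma)=0$. All values lie in $[0,3]$, so we take $F=3$. Assumption 5 holds on all of $\mathbb R$ with $G=A/\sigma$ and $C=A/\sigma^2$, where $A$ depends only on $\chi$.

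At either point $x$, the excess loss equals $w^2/\sigma^2$ for $|w|\le3\sigma/4$. So the loss is locally self-concordant and locally $\mu$-strongly convex, with $\mu=2/\sigma^2$. At $w=\sigma$ the excess loss is $\sigma^2$ or $4$, so (5) holds with $\gamma=1$ and $\alpha=2\sigma$.

Now let $\sigma\to0$ with $T$ and $\delta$ fixed. The threshold in (4) equals $\max\{4\sqrt2\,\sigma^2\iota,\ 4\sigma^6\iota\}$ and tends to $0$. Also $G\sqrt B=16A\sigma\sqrt\iota$ and $CB=256A\sigma^2\iota$ tend to $0$. For small $\sigma$, therefore, $n=1$ satisfies (4) and the right side of (3) is less than $4$.

Consider the event that $x_1=1$ and $\epsilon_i>\sigma/2$ for all $i<T$. Since $\mathbb P(\epsilon_i>\sigma/2)>1/4$, its probability exceeds $4^{-T}$. On this event, each observation at $x=1$ before round $T$ is closer to $1+\sigma$ than to $1$. By induction, $\hat w_t=\sigma$ and $x_t=1$ for all $2\le t\le T$. Hence $R_T=T$. ■

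**Proof of Proposition 13** Let $\mathcal X=[0,1]$, $\mathcal W=\{0,1\}$ and

$$f_x(w)=\begin{cases}1-w,&0\le x<\mu/4,\\ w,&\mu/4\le x<\mu/2,\\ 0,&\mu/2\le x\le1.\end{cases}$$

For either choice of $w^*$, the excess loss in Phase I is $\frac\mu2(w-w^*)^2$. In Phase II the algorithm picks a point with $f_x(\hat w_t)=1$, where the excess loss is $(w-w^*)^2$. All assumptions therefore hold with the stated constants.

With probability $(1-\mu/2)^n\ge e^{-\mu n}\ge2\delta$, all Phase I queries fall in $[\mu/2,1]$. Given this event, the data have the same law under both parameters. So, for one choice of $w^*$, we have $\hat w_{n+1}\ne w^*$ with conditional probability at least $1/2$. In that case all $n+1$ queries have true value $0$, while $f^*=1$.

Thus $R_{n+1}=n+1$ with probability at least $\delta$, whereas the right side of (3) tends to $n$ as $\sigma\to0$. ■
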